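# Learning the penalty in Bayesian group lasso classification: slope calibration for general covariates and full calibration for Gaussian probit models

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual guarantees for Bayesian group lasso classification require the regression function to be consistently estimable. We show that the reported risks can be valid without consistency and without a correct prior, provided the penalty is learned.

With a half-Cauchy prior on the penalty, the out-of-sample calibration slope score has mean at most 1/(n+1) in absolute value, for every data distribution and dimension. The score of the fitted classifier itself tends to zero under three conditions: a fourth moment bound, overlapping classes, and posterior concentration on bounded linear predictors and on $e^{o(n)}$ sets of groups. Both results hold for the logit and probit links.

If, in addition, the covariates are centered Gaussian and the probit link is correct, the classifier is asymptotically fully calibrated. For a fixed penalty, this happens exactly when the marginal likelihood is asymptotically stationary. For Gaussian designs we verify the conditions throughout the proportional regime in which the data are not separable, and at every dimension ratio when the signal is weak enough. This verification requires $o(n)$ groups if a spike is used, and allows any number of groups otherwise.

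**Keywords:** Bayesian group lasso, calibration, empirical Bayes, leave-one-out, log-concavity, spike and slab

## 1 Introduction

Suppose a classifier reports an 80% risk of Alzheimer's disease from a brain scan. A clinician can act on this number only if about 80% of the subjects who receive it have the disease. This property is called calibration. It is hardest to secure in imaging studies, where measurements are about as numerous as subjects and few subjects can be spared for validation.

Majumder, Maiti and Datta [1] classified subjects of the Alzheimer's Disease Neuroimaging Initiative (ADNI) with a logistic version of the spike and slab group lasso of Xu and Ghosh [2]. They trained on 295 subjects, using more than 300 measurements from 116 regions. Their main argument for a Bayesian method was the reliability of its uncertainty statements, and their theoretical support was Hellinger consistency, following Jiang [3]. Sharper contraction, selection and normal approximation theorems are now available [4–6]. These describe samples large enough for the estimation error to vanish. They do not say whether the reported risks can be trusted when that error is substantial.

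A Bayesian is calibrated when the parameter is drawn from the prior [7], but this gives no protection against a wrong prior. When the dimension is proportional to the sample size, maximum likelihood inflates the coefficients [8] and is overconfident [9]. Standard shrinkage methods do not reliably repair calibration in small clinical samples [10]. Tuning a classifier's prior by marginal likelihood goes back to MacKay [11].

Three recent studies are closest to ours. Clarté et al. [12] evaluated asymptotic formulas for a random features model with a Gaussian prior and found empirical Bayes classifiers to be well calibrated. Li and Sur [13] obtained provable calibration for Gaussian covariates by post-processing a linear score, using either its estimated angle to the truth or Platt scaling. Sáenz and Sur [14] characterized posterior marginals in high-dimensional generalized linear models with log-concave priors. We know of no earlier theorem showing that an unmodified posterior predictive distribution is calibrated for a general class of wrong priors while estimation is inconsistent.

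We prove such a theorem. The starting point is that the derivative of the log marginal likelihood with respect to the log prior scale is exactly a sum of leave-one-out calibration scores. The main work is to show that these scores describe the classifier actually fitted, although a spike and slab posterior is not log-concave. For a correctly specified Gaussian probit model, this one equation then determines the whole reliability curve, under the posterior concentration condition of Section 4. The procedure uses no validation sample and no knowledge of the covariance matrix. The true coefficients need not be sparse or resemble a draw from the prior.

Section 2 reviews the prior and defines calibration. Section 3 gives the finite-sample identity, and Section 4 states the main theorems. Section 5 verifies their conditions in proportional dimension. Section 6 discusses the limits of the results. All proofs are in the supplemental material that follows it.

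## 2 Bayesian group lasso

Let $D_n$ consist of independent copies $z_i=(x_i,y_i)$ of $(x,y)\in\mathbb R^p\times\{-1,1\}$. The true risk is $r(x)=P(y=1\mid x)$. The working model is

$$P_\beta(y\mid x)=F(\xi^T\beta),\qquad \xi=yx,$$

where $F$ is the logistic distribution function or the normal distribution function $\Phi$. We do not assume that this model is correct unless we say so.

The coefficients form $G$ groups of sizes $m_1,\dots,m_G$. The prior of [1,2] is

$$\beta_g\mid\tau_g^2,\pi_0\sim(1-\pi_0)N(0,\tau_g^2I_{m_g})+\pi_0\delta_0,\qquad
\tau_g^2\sim\mathrm{Gamma}\Big(\frac{m_g+1}2,\frac{\lambda^2}2\Big),\qquad \pi_0\sim\mathrm{Beta}.\tag{1}$$

Setting $\pi_0=0$ removes the spike. This gives the Bayesian group lasso [15], and the Bayesian lasso [16] when all groups have size one. The penalty is commonly tuned by Monte Carlo approximation of the EM update

$$\lambda_+^2=\frac{p+G}{\sum_g E_\lambda[\tau_g^2\mid D_n]}.\tag{2}$$

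Write $\Pi_n$ for the posterior and $\mu[h]$ for the integral of $h$ under a measure $\mu$. The risk reported for a new subject is

$$q_n(x)=\Pi_n[F(x^T\beta)].$$

### 2.1 Calibration

Let $E_*$ denote expectation over a new subject, with the training data held fixed. A predictor $q$ is *calibrated* if $P(y=1\mid q(x))=q(x)$. Equivalently,

$$\mathrm{Cal}(q)=E_*\,\mathrm{kl}\big(P(y=1\mid q(x)),\,q(x)\big)$$

is zero, where kl is the Bernoulli Kullback–Leibler divergence. Using the distance to calibration of [17], we call $q_n$ *asymptotically calibrated* if there are calibrated predictors $\tilde q_n$ with $E_*|q_n-\tilde q_n|\to0$ in probability.

A weaker requirement, due to Cox [18], is that the linear predictor should need no rescaling. The corresponding *slope score* is

$$\Gamma_n=E_*\Big[\frac{d}{dc}\log q_n(c\xi)\Big|_{c=1}\Big]
=E_*\Big[\big(1\{y=1\}-q_n(x)\big)\frac d{dc}\operatorname{logit}q_n(cx)\Big|_{c=1}\Big].\tag{3}$$

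For a plug-in logistic predictor, this is the population score for Cox's calibration slope. A negative value indicates overconfidence, and a positive value indicates underconfidence.

## 3 Bayesian group lasso with a learned penalty

We consider priors of the form

$$\beta=b/\lambda,\qquad b\sim\sum_S w_S\,\Pi^S,\tag{4}$$

where the sum is finite and each $\Pi^S$ is a log-concave probability measure, possibly supported on a subspace. Prior (1) has this form. There $S$ is the set of active groups, and $\Pi^S$ has density proportional to $\exp(-\sum_{g\in S}\|b_g\|_2)$ on the active coordinates.

Let $M(\lambda)$ be the marginal likelihood. We treat three choices of penalty.

- **Fixed.** $\lambda=\lambda_n$ is deterministic.
- **Hierarchical.** $\lambda$ has a standard half-Cauchy prior, independently of $b$.
- **Empirical Bayes.** $\hat\lambda$ maximizes $M$ over a deterministic grid with a fixed number of points, spaced $\delta\le1$ apart in $\log\lambda$. The location of the grid may depend on $n$.

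Let $q_{-i}$ be the predictive probability computed without subject $i$, and put

$$T_n=\sum_{i=1}^n\frac d{dc}\log q_{-i}(c\xi_i)\Big|_{c=1}.$$

**Theorem 1.** *Let $\beta=b/\lambda$, where $b$ has any distribution, and use either link.*

*(i) For fixed $\lambda$ and every data set, $T_n=-\partial\log M/\partial\log\lambda$. For prior (1), this equals $(p+G)(\lambda^2/\lambda_+^2-1)$.*

*(ii) In the hierarchical case, $|T_n|\le1$ for every data set. Consequently, for every distribution of $(x,y)$ and every $p$,*

$$|E\,\Gamma_n|\le\frac1{n+1}.$$

The log marginal likelihood is known to aggregate cross-validation scores over all training sizes [19]. Theorem 1 shows that its scale derivative can be written using only training size $n-1$, with each fitted posterior held fixed.

Part (ii) still allows large overconfidence on some data sets to cancel large underconfidence on others. The next section gives conditions that exclude this.

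## 4 Posterior calibration

The data distribution, the dimension and the prior may all depend on $n$. Put $\Sigma=E[xx^T]$ and $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$. We use the following conditions, with constants $K$ and $B$ that do not depend on $n$.

- **(A1)** $E(x^T\beta)^4\le K\|\beta\|_\Sigma^4$ for all $\beta$.
- **(A2)** $\lim_{\varepsilon\downarrow0}\limsup_nP\big(\min\{r(x),1-r(x)\}<\varepsilon\big)=0$.
- **(A3)** There is a deterministic family $\mathcal S_n$ with $\log|\mathcal S_n|=o(n)$ such that
$$\mathcal E_n=\{S\in\mathcal S_n,\ \|\beta\|_\Sigma\le B\}$$
has prior probability at least $e^{-n}$, and $\Pi_n(\mathcal E_n)\to1$ in probability. In the empirical Bayes case this is required at each grid point.

Condition (A3) requires bounded linear predictors, but not concentration near any true value. Its restriction on $S$ holds automatically for prior (1) when $G=o(n)$, and for every $G$ when there is no spike. There is no separate restriction on $p$, the group sizes or the eigenvalues of $\Sigma$.

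**Theorem 2 (slope calibration).** *Assume (4) and (A1)–(A3), with either link.*

*(i) For a fixed penalty,*

$$\Gamma_n=-\frac1n\frac{\partial\log M}{\partial\log\lambda}+o_P(1).$$

*For prior (1), this reads*

$$\Gamma_n=\frac{p+G}n\Big(\frac{\lambda^2}{\lambda_+^2}-1\Big)+o_P(1).\tag{5}$$

*(ii) In the hierarchical case, $\Gamma_n\to0$ in probability.*

*(iii) In the empirical Bayes case, $|\Gamma_n|\le C\delta+o_P(1)$ on the event that $\hat\lambda$ is not an endpoint of the grid. The constant $C$ depends only on $B$ and $K$.*

By (5), one EM step measures the overconfidence of the classifier on future subjects. Up to the error term, the step raises the penalty exactly when the classifier is overconfident.

For Gaussian covariates, the single equation $\Gamma_n\approx0$ has a much stronger consequence. Define the misspecification of the probit model by

$$\Delta_n=\inf_\beta E\,\mathrm{kl}\big(r(x),\Phi(x^T\beta)\big).$$

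**Theorem 3 (the reliability curve).** *Assume (4), (A2), (A3) and $x\sim N(0,\Sigma)$ with $\Sigma$ nonsingular. Use any of the three choices of penalty.*

*(i) For the probit link, there are random vectors $\tilde\theta_n$ such that $\tilde q_n(x)=\Phi(x^T\tilde\theta_n)$ satisfies*

$$E_*|q_n-\tilde q_n|\le C|\Gamma_n|^{1/2}+o_P(1),\qquad \mathrm{Cal}(\tilde q_n)\le\Delta_n,\tag{6}$$

*where $C$ depends only on $B$. Conversely, asymptotic calibration of $q_n$ implies $\Gamma_n\to0$ in probability.*

*In particular, suppose the probit model is correct. Then the hierarchical classifier is asymptotically calibrated. A fixed-penalty classifier is asymptotically calibrated if and only if $n^{-1}\partial\log M/\partial\log\lambda\to0$ in probability.*

*(ii) For the logit link, let $Z\sim N(0,1)$ and define*

$$F_v(a)=EF(a+\sqrt vZ),\qquad H_v(a)=E\big[(a+\sqrt vZ)F'(a+\sqrt vZ)\big].$$

*There are random $\bar\beta_n$ and $v_n$, independent of the new subject, such that $\eta=x^T\bar\beta_n$ satisfies $E_*|q_n-F_{v_n}(\eta)|=o_P(1)$ and*

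$$\Gamma_n=E_*\Big[\big(P(y=1\mid\eta)-F_{v_n}(\eta)\big)\frac{H_{v_n}(\eta)}{F_{v_n}(\eta)(1-F_{v_n}(\eta))}\Big]+o_P(1).$$

*The weight in this expression has the sign of $\eta$.*

Bound (6) contains no estimation error and no measure of disagreement between the prior and the truth. If the truth is logistic and the probit link is fitted, then $\Delta_n$ is at most the divergence of the logistic law from the normal law of equal variance. This is $\frac12\log(2\pi^3e/3)-2<0.015$.

For the logit link, part (ii) and Theorem 2 show that any remaining overconfidence of the hierarchical classifier is balanced by underconfidence at other risk levels.

The proofs borrow several tools. We use the Brascamp–Lieb inequality [20] in the manner of the cavity method for log-concave Gibbs measures [21,22]. We also use a per-observation information bound [23], the stability argument for leave-one-out estimates [24], and the normality of random projections [25]. The fact that one rescaling can calibrate a Gaussian probit score also underlies [13]. The step that handles the spike and the hyperprior is Lemma 3, which shows that the mixture components carrying posterior mass make the same predictions.

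## 5 Application to designs with p proportional to n

We now replace (A3) by conditions on the data distribution and the prior alone. Suppose that

$$x\sim N(0,\Sigma),\qquad r(x)=F_*(x^T\beta^*),\qquad\|\beta^*\|_\Sigma=\rho,\qquad p/n\to\kappa\in(0,\infty).\tag{7}$$

Here $\Sigma$ is nonsingular, $F_*$ is either link, and $\rho$ is fixed.

Let $X,Z$ be independent standard normal variables. Let $Y\in\{-1,1\}$ satisfy $P(Y=1\mid X,Z)=F_*(\rho X)$, and put $V=YX$. With $u_-=\max(-u,0)$, define

$$\kappa_*(\rho)=\inf_{a\in\mathbb R}E(aV+Z)_-^2.$$

This is the separability threshold studied by Candès and Sur [26] for the logit link. It equals $1/2$ at $\rho=0$.

**Theorem 4.** *Assume (7). Use the hierarchical prior (4), with $e^{o(n)}$ components and $E\|b\|_\Sigma^2\le e^{o(n)}$. There is $\rho_0(\kappa)>0$ such that (A1)–(A3) hold, for either working link, whenever*

$$\text{(a)}\ \ \kappa<\kappa_*(\rho)\qquad\text{or}\qquad\text{(b)}\ \ \rho\le\rho_0(\kappa).$$

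*Hence $\Gamma_n\to0$ in probability. If $F=F_*=\Phi$, then $q_n$ is asymptotically calibrated.*

For prior (1), $E\|b\|_\Sigma^2\le(p+1)\operatorname{tr}\Sigma$. The theorem therefore applies when $\operatorname{tr}\Sigma\le e^{o(n)}$ and either $G=o(n)$ or there is no spike. The direction of $\beta^*$ and the correlations among the measurements are arbitrary. Case (b) includes $p>n$.

In the probit case, it follows that $E_*[(1\{y=1\}-q_n)\varphi(q_n)]\to0$ in probability for every Lipschitz function $\varphi$. Taking $\varphi(q)=1-2q$ shows that the true Brier score agrees asymptotically with the classifier's own assessment $E_*[q_n(1-q_n)]$. The latter requires no test labels.

## 6 Discussion

Reliable risk statements, which motivated [1], do not require the consistency used there to support them. Under our conditions they come from learning the scale of the prior. The update (2) estimates the calibration slope score, and in the Gaussian probit model that score controls all the miscalibration.

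The results have definite limits.

- Full calibration is proved only for centered Gaussian covariates and a correct probit link, without an intercept. For the logit link we obtain the slope equation and Theorem 3(ii).
- If a spike is used and the posterior spreads over exponentially many active sets, only Theorem 1 applies. This can happen when $G$ is comparable to $n$, so we do not certify the particular ADNI analysis in [1].
- Theorems 2–4 give no convergence rates, and they do not cover posteriors whose linear predictors diverge.
- Calibration concerns risks in the sampled population. It implies neither good discrimination nor coverage of credible intervals for individual coefficients.

## Supplemental material

Write $u=\xi^T\beta$, $u_i=\xi_i^T\beta$, $\ell=\log F$ and $\psi(u)=u\ell'(u)$. Put

$$L=\sum_{i\le n}\ell(u_i),\qquad A=\sum_{i\le n}\psi(u_i).$$

Constants $C$ may depend on $B$ and $K$. For both links, $F(-u)=1-F(u)$ and $\ell''<0$. The functions $uF'(u)$ and $u^2F''(u)$ are bounded, and

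$$\psi\le C,\qquad|\psi(u)|+|u\psi'(u)|\le C(1-\ell(u)),\qquad u_-/2\le-\ell(u)\le C(1+u^2).\tag{8}$$

For a probability measure $\mu$ on $\beta$, define

$$s(\mu,\xi)=\frac{\mu[uF'(u)]}{\mu[F(u)]},\qquad\Gamma(\mu)=E_*s(\mu,\xi).$$

Thus $\Gamma_n=\Gamma(\Pi_n)$. By (8) and the concavity of $a(1-\log a)$,

$$s\le C,\qquad|s(\mu,\xi)|\le C\big(1-\log\mu[F(u)]\big).\tag{9}$$

### S1 Proof of Theorem 1

The posterior $\Pi_n$ is obtained by reweighting the leave-one-out posterior $\Pi_{-i}$ by $F(u_i)$. Hence $s(\Pi_{-i},\xi_i)=\Pi_n[\psi(u_i)]$, and

$$T_n=\Pi_n[A].\tag{10}$$

Put $t=-\log\lambda$ and $m(t)=M(e^{-t})=E_b\prod_iF(e^t\xi_i^Tb)$. The integrand has bounded derivative $Ae^L$. For fixed $\lambda$ we therefore have $(\log m)'(t)=\Pi_n[A]$.

Under (1), differentiating the Gamma densities instead gives

$$\frac{\partial\log M}{\partial\log\lambda}=p+G-\lambda^2\sum_gE_\lambda[\tau_g^2\mid D_n].$$

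This proves (i).

In the hierarchical case, $t$ has prior density $1/(\pi\cosh t)$. Integration by parts gives

$$\Pi_n[A]=\frac{\int m'(t)/\cosh t\,dt}{\int m(t)/\cosh t\,dt}=\Pi_n[\tanh t]\in[-1,1].$$

Apply this with $n+1$ subjects and the same prior. The terms of $T_{n+1}$ are bounded above and their sum is bounded, so each is integrable. By exchangeability each has mean $E\Gamma_n$. This proves (ii). ∎

### S2 A variance bound

**Lemma 1.** *Fix $\xi_1,\dots,\xi_N$, and let $\mu$ be the posterior from any log-concave prior. For each compactly supported $h\in C^2(\mathbb R)$ there is a constant $C_h$, depending only on $h$ and the link, such that $H=\sum_ia_ih(u_i)$ satisfies*

$$\operatorname{Var}_\mu H\le C_h\|a\|_2^2.$$

*If $\|a\|_\infty\le1/C_h$, then also $\log\mu[e^{H-\mu[H]}]\le C_h\|a\|_2^2$.*

*Proof.* The Brascamp–Lieb inequality [20] states that a density proportional to $e^{-U}$, with $\nabla^2U$ positive definite, satisfies

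$$\operatorname{Var}H\le E\big[\nabla H^T(\nabla^2U)^{-1}\nabla H\big].$$

The prior law of $(u_1,\dots,u_N)$ is log-concave. We may assume it has a smooth positive density: convolve it with a small Gaussian and pass to the limit, which is allowed because all integrands are bounded and continuous. The posterior potential then has Hessian at least $\operatorname{diag}(|\ell''(u_i)|)$.

Take $C_h=1+2\sup(h'^2+|h''|)/|\ell''|$. The first claim follows. If $\|a\|_\infty\le1/C_h$, tilting by $e^{cH}$ with $0\le c\le1$ preserves at least half of this Hessian bound. The variance bound therefore holds under each tilt. Integrating twice in $c$ gives the second claim. ∎

### S3 The restricted posterior

Consider the fixed or hierarchical case, and condition the prior on $\mathcal E_n$. Let $\gamma=S$ in the fixed case and $\gamma=(S,t)$ in the hierarchical case. Given $\gamma$, the restricted prior is log-concave and is supported on the ball $\|\beta\|_\Sigma\le B$.

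Let $\mu_j$ be the posterior from this restricted prior after $j$ observations, and let $\mu_j^\gamma$ be its conditional law given $\gamma$. Put

$$f_j(\xi)=\mu_j[F(u)],\qquad f_j^\gamma(\xi)=\mu_j^\gamma[F(u)].$$

Throughout this section, $N\in\{n-2,n-1,n\}$.

For every probability measure $\mu$ on the ball, (A1), (8), (9) and Jensen's inequality give

$$E_*\mu[u^4]+E_*\mu[\ell(\pm u)^2]+E_*\log^2\mu[F(\pm u)]+E_*s(\mu,\xi)^2\le C.\tag{11}$$

In particular, reciprocals of predictive probabilities at a new subject are bounded in probability.

For $j<j'$, Jensen's inequality gives $d\mu_{j'}/d\mu_j\le\exp\big(-\sum_{j<i\le j'}\mu_j[\ell(u_i)]\big)$. Hence

$$E\,\mathrm{KL}(\mu_{j'}\|\mu_j)\le C(j'-j).\tag{12}$$

For $j=0,1,2$, let $Q_j$ be the law under which $z_1,\dots,z_{N+2}$ are independent observations and $\gamma$ is then drawn from $\mu_{N+j}$. We have

$$\frac{dQ_j}{dQ_0}=\frac{\mu_N^\gamma\big[\prod_{i=1}^jF(u_{N+i})\big]}{\mu_N\big[\prod_{i=1}^jF(u_{N+i})\big]}.\tag{13}$$

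The denominator is at most one. Under $Q_0$, the negative logarithm of the numerator has bounded mean, by (11). Therefore

$$Q_j(\mathcal A_n)\to0\quad\Longrightarrow\quad Q_0(\mathcal A_n)\to0.\tag{14}$$

**Lemma 2.** *Under $Q_1$, the mutual information satisfies $I(\gamma;D_{N+1})\le I_n:=\log|\mathcal S_n|+C\log n$.*

*Proof.* In the fixed case this is the entropy bound.

In the hierarchical case, condition on $(S,b)$ and the data. Then $t$ has a density on a left half-line, or on the whole line, whose logarithm has derivative at most $Cn$ by (8). Integrating to the left of any point shows that such a density is at most $Cn$. The same bound follows for the joint posterior density of $(S,t)$.

Let $\Pi$ be the unrestricted prior. By (12) and (A3), $E\,\mathrm{KL}(\mu_{N+1}\|\Pi)\le Cn$. We use the entropy inequality

$$\mu[H]\le\mathrm{KL}(\mu\|\nu)+\log\nu[e^H].\tag{15}$$

With $H=|t|/2$ and $\nu=\Pi$, it gives $E|t|\le Cn$.

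Mutual information is at most the expected divergence of the posterior from any fixed law. Take that law to be the product of the uniform law on $\mathcal S_n$ and the Cauchy law for $t$. We obtain

$$I(\gamma;D_{N+1})\le\log|\mathcal S_n|+\log(Cn)+2\log(1+E|t|),$$

which proves the claim. ∎

**Lemma 3 (the components agree).** *Under $Q_0$, $f_N^\gamma(\xi_{N+1})-f_N(\xi_{N+1})\to0$ in probability.*

*Proof.* Put $k=\lceil\sqrt{nI_n}\rceil$ and $N'=N-k$. Then $k/n\to0$ and $I_n/k\to0$. Write $(x,y)=z_{N+1}$ and $\xi=yx$.

*Step 1: deleting $k$ observations barely changes a component's predictions.* Fix $h$ as in Lemma 1. For $i\le N'+1$, let

$$d_i=\mu_{N+1}^\gamma[h(u_i)]-\mu_{N'+1}^\gamma[h(u_i)].$$

Apply Lemma 1 to $\mu_{N'+1}^\gamma$ with $a_i=c\operatorname{sign}(d_i)$, where $c=\sqrt{k/n}\le1/C_h$ for large $n$. By (15),

$$c\sum_i|d_i|\le\mathrm{KL}(\mu_{N+1}^\gamma\|\mu_{N'+1}^\gamma)+C_hc^2(N'+1).$$

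Under $Q_1$, the divergence has mean at most $Ck$, by the chain rule and (12). The first $N+1$ observations are exchangeable under $Q_1$ jointly with $\gamma$. Hence $E_{Q_1}|d_{N'+1}|\to0$.

Now interchange observations $N'+1$ and $N+1$, and take $h=\varphi/F$ with $\varphi$ smooth and compactly supported. This gives

$$\frac{\mu_N^\gamma[\varphi(u)]}{f_N^\gamma(\xi)}-\frac{\mu_{N'}^\gamma[\varphi(u)]}{f_{N'}^\gamma(\xi)}\to0$$

in $Q_1$-probability, and so in $Q_0$-probability by (14).

Choose $0\le\varphi\le1$ equal to one on $[-R,R]$. Under $Q_0$, the vector $\xi$ is independent of $(\gamma,D_N)$, so both numerators are within $B^2/R^2$ of one in mean. Multiply by the two denominators, which are at most one, and let $R\to\infty$. We obtain

$$f_N^\gamma(\xi)-f_{N'}^\gamma(\xi)\to0\quad\text{in }Q_0\text{-probability}.\tag{16}$$

The same holds at $-\xi$, because $F(-u)=1-F(u)$.

*Step 2: the component carries little information about one deleted observation.* Observations $N'+1,\dots,N+1$ are independent given $D_{N'}$. Their individual conditional informations about $\gamma$ therefore sum to at most $I(\gamma;D_{N+1})$. By exchangeability and Lemma 2, under $Q_1$,

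$$I\big((\gamma,D_{N'});z_{N+1}\big)\le I_n/(k+1)\to0.\tag{17}$$

Let $\chi=1\{\varepsilon\le r(x)\le1-\varepsilon\}$, and define

$$W=\frac{\chi\, f_{N'}^\gamma(yx)}{P(y\mid x)}.$$

This is a function of $(\gamma,D_{N'},z_{N+1})$ bounded by $1/\varepsilon$. If $z_{N+1}$ were independent of $(\gamma,D_{N'})$, summing over the two labels would give $EW=E\chi$. So (17) and Pinsker's inequality give $E_{Q_1}W=E\chi+o(1)$. By (13), this says

$$E_{Q_0}\Big[\chi\sum_{y'=\pm1}\frac{f_{N'}^\gamma(y'x)\,f_N^\gamma(y'x)}{f_N(y'x)}\Big]=E\chi+o(1).\tag{18}$$

*Step 3: conclusion.* For $a,a'\in(0,1)$,

$$\frac{a^2}{a'}+\frac{(1-a)^2}{1-a'}\ge1+4(a-a')^2.$$

By (11) and (16), the sum in (18) is therefore at least

$$1+4\big(f_N^\gamma(x)-f_N(x)\big)^2-e_n,$$

where $e_n\ge0$ tends to zero in $Q_0$-probability. The sum is nonnegative, so we may replace $e_n$ by $\min(e_n,5)$. Then (18) forces $E_{Q_0}[\chi(f_N^\gamma(x)-f_N(x))^2]\to0$. Let $\varepsilon\downarrow0$ and use (A2). ∎

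**Lemma 4 (two new subjects decorrelate).** *Write $u=u_{N+1}$ and $u'=u_{N+2}$. For bounded continuous $\varphi$ and $\tilde\varphi$, the following hold in $Q_0$-probability:*

$$\text{(i)}\ \operatorname{Cov}_{\mu_N^\gamma}(\varphi(u),\tilde\varphi(u'))\to0,\qquad\text{(ii)}\ \operatorname{Cov}_{\mu_N}(F(u),\tilde\varphi(u'))\to0.$$

*Proof.* First take $\varphi,\tilde\varphi$ smooth and compactly supported, and put $h=\varphi/F$ and $\tilde h=\tilde\varphi/F$. By Lemma 1 and the Cauchy–Schwarz inequality, the matrix

$$\Big(\operatorname{Cov}_{\mu_{N+2}^\gamma}\big(h(u_i),\tilde h(u_j)\big)\Big)_{i,j\le N+2}$$

has bounded operator norm. Its squared entries therefore sum to $O(n)$. By exchangeability, each off-diagonal entry has mean square $O(1/n)$ under $Q_2$.

Write $[\varphi,\tilde\varphi]=\mu_N^\gamma[\varphi(u)\tilde\varphi(u')]$. Multiply the $(N+1,N+2)$ entry by $[F,F]^2\le1$ and apply (14). This gives

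$$[\varphi,\tilde\varphi]\,[F,F]-[\varphi,F]\,[F,\tilde\varphi]\to0\quad\text{in }Q_0\text{-probability}.\tag{19}$$

By (11) and approximation on compact intervals, (19) extends to all bounded continuous functions.

Apply (19) to the pairs $(\varphi,1)$ and $(1,\tilde\varphi)$, and then to $(1,1)$ and $(\varphi,\tilde\varphi)$. Up to $o_P(1)$ terms,

$$[\varphi,1][1,\tilde\varphi][F,F]^2=[\varphi,F][F,1][1,F][F,\tilde\varphi]=[\varphi,\tilde\varphi][F,F]^2.$$

Since $1/[F,F]=O_P(1)$, this proves (i).

For (ii), split the covariance into its within-component and between-component parts. The first vanishes by (i), and the second by Lemma 3. ∎

### S4 Proof of Theorem 2

*The restricted posterior.* For bounded continuous $\varphi$, Lemma 4(ii) and (11) give

$$\mu_{N+1}[\varphi(u')]-\mu_N[\varphi(u')]=\frac{\operatorname{Cov}_{\mu_N}(F(u),\varphi(u'))}{f_N(\xi_{N+1})}\to0$$

in probability. Take $\varphi(u)=F(u)$ and $\varphi(u)=uF'(u)$. Using (11) for uniform integrability, we obtain

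$$E\big|s(\mu_{N+1},\xi_{N+2})-s(\mu_N,\xi_{N+2})\big|\to0.\tag{20}$$

Let $\mu_{-i}$ be the restricted posterior given $D_n$ without $z_i$. The function $s^R=\max(s,-R)$ is bounded. Put

$$U_i=s^R(\mu_{-i},\xi_i)-E_*s^R(\mu_{-i},\xi).$$

Replace $\mu_{-1}$ and $\mu_{-2}$ by the posterior that omits both $z_1$ and $z_2$. By (20) with $N=n-2$, this changes $U_1$ and $U_2$ by $o(1)$ in $L^2$. The resulting variables are independent and centered given the remaining data. Hence $EU_1U_2\to0$, and $n^{-1}\sum_iU_i\to0$ in $L^2$.

By (11), truncation costs at most $C/R$ in $L^1$. By (20) with $N=n-1$, we have $E|\Gamma(\mu_{-i})-\Gamma(\mu_n)|\to0$. Identity (10) holds for any prior, so letting $R\to\infty$ gives

$$E\big|\Gamma(\mu_n)-\mu_n[A]/n\big|\to0.\tag{21}$$

*Removing the restriction.* We have $\mu_n=\Pi_n(\cdot\mid\mathcal E_n)$, and $\epsilon_n=\Pi_n(\mathcal E_n^c)\to0$ in probability. Replacing $\mu_n$ by $\Pi_n$ changes the numerator and denominator of $s$ by at most $C\epsilon_n$. When $\epsilon_n\le1/2$ we have $q_n\ge f_n/2$, so (9) and (11) give $E_*s(\Pi_n,\xi)^2\le C$. Therefore

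$$\sup_x|q_n(x)-f_n(x)|\to0,\qquad\Gamma_n-\Gamma(\mu_n)\to0\quad\text{in probability}.\tag{22}$$

Let $\mathcal Z=\Pi[e^L]$. By (A3), Jensen's inequality, (11) and Chebyshev's inequality,

$$\log\mathcal Z\ge-n+\sum_i\mu_0[\ell(u_i)]\ge-Cn\tag{23}$$

with probability tending to one. Also $\Pi_n(L<\log\mathcal Z-a)\le e^{-a}$ for $a\ge0$, and $|A|\le C(n-L)$ by (8). On the event (23), it follows that $\Pi_n[A^2]\le Cn^2$. When also $\epsilon_n\le1/2$, we get

$$\big|\Pi_n[A]-\mu_n[A]\big|\le Cn\sqrt{\epsilon_n}.$$

Together with (21) and (22), this gives $\Gamma_n=T_n/n+o_P(1)$. Parts (i) and (ii) now follow from Theorem 1.

*The grid.* Let $\Lambda(t)=\log m(t)$. With probability tending to one, (23) holds at every grid point. Since $\Lambda'\le Cn$, comparison with the next grid point to the right gives $\Lambda\ge-Cn$ throughout the range of the grid.

For the posterior at $t$, nonnegativity of its divergence from the prior gives $\Pi_n[L]\ge\Lambda(t)$. Hence, by (8),

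$$\Lambda''(t)=\operatorname{Var}_{\Pi_n}A+\Pi_n\Big[\sum_iu_i\psi'(u_i)\Big]\ge-C\big(n-\Lambda(t)\big)\ge-Cn.$$

At an interior maximizer $\hat t$ of the grid,

$$0\ge\Lambda(\hat t\pm\delta)-\Lambda(\hat t)\ge\pm\delta\Lambda'(\hat t)-Cn\delta^2.$$

Thus $|\Lambda'(\hat t)|\le Cn\delta$. Part (i) holds simultaneously at the finitely many grid points, which proves (iii). ∎

### S5 Proof of Theorem 3

It suffices to establish the approximations below in the fixed and hierarchical cases, since the grid is finite. After a linear change of variables we may take $\Sigma=I$. This preserves the form (4). We work under $Q_0$ with $N=n$, and (22) transfers the conclusions to $\Pi_n$.

*Step 1: within a component, the linear predictor is approximately normal.* Let $\bar\beta_\gamma$ and $\Omega_\gamma$ be the mean and covariance of $\mu_n^\gamma$, and put $v_\gamma=\operatorname{tr}\Omega_\gamma\le B^2$.

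Apply Lemma 4(i) to truncations of the identity function, and remove the truncation using (11). This gives $x^T\Omega_\gamma x'\to0$ in probability for independent new covariates $x,x'$. The fourth moment of this variable is bounded, so

$$E\|\Omega_\gamma\|_F^2=E(x^T\Omega_\gamma x')^2\to0.$$

Next apply Lemma 4(i) to the cosine and average over $x,x'$. This gives $\operatorname{Var}_{\mu_n^\gamma}(e^{-\|\beta\|^2/2})\to0$. Since $\|\beta\|\le B$, the variance of $\|\beta\|^2$ also tends to zero. So does the variance of $\bar\beta_\gamma^T\beta$, which is at most $B^2\|\Omega_\gamma\|_F$.

Let $w,w'$ be independent copies of $\beta-\bar\beta_\gamma$ under $\mu_n^\gamma$. We have shown that $\|w\|^2-v_\gamma\to0$ and $w^Tw'\to0$ in probability. For each real $a$,

$$E_*\Big|\mu_n^\gamma[e^{iax^Tw}]-e^{-a^2v_\gamma/2}\Big|^2
=E_{w,w'}e^{-a^2\|w-w'\|^2/2}-2e^{-a^2v_\gamma/2}E_we^{-a^2\|w\|^2/2}+e^{-a^2v_\gamma},$$

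and the right side tends to zero in probability. Bounded continuous functions can be approximated on compact intervals by uniformly bounded trigonometric polynomials. Hence, for each bounded continuous $\varphi$,

$$\mu_n^\gamma[\varphi(x^T\beta)]-E_Z\,\varphi\big(x^T\bar\beta_\gamma+\sqrt{v_\gamma}Z\big)\to0\quad\text{in probability}.\tag{24}$$

*Step 2: the probit predictor.* Put $\theta_\gamma=\bar\beta_\gamma/\sqrt{1+v_\gamma}$. We use the identity

$$E_Z\Phi\big(c(a+\sqrt vZ)\big)=\Phi\big(ca/\sqrt{1+c^2v}\big)$$

and its derivative at $c=1$. With (24), they give

$$f_n^\gamma(\xi)=\Phi(\xi^T\theta_\gamma)+o_P(1),\qquad
\mu_n^\gamma[u\Phi'(u)]=\frac{\xi^T\theta_\gamma\,\Phi'(\xi^T\theta_\gamma)}{1+v_\gamma}+o_P(1).$$

For two independent posterior draws $\gamma,\gamma'$, Lemma 3 gives $\Phi(x^T\theta_\gamma)-\Phi(x^T\theta_{\gamma'})\to0$. Both vectors have norm at most $B$, and $x$ is an independent standard Gaussian vector. Hence $\|\theta_\gamma-\theta_{\gamma'}\|\to0$ in probability.

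Let $\theta=\mu_n[\theta_\gamma]$ and $\alpha=\mu_n[(1+v_\gamma)^{-1}]$, so that $(1+B^2)^{-1}\le\alpha\le1$. Averaging over $\gamma$ and using (11) and (22), we obtain

$$E_*|q_n(x)-\Phi(x^T\theta)|=o_P(1),\qquad\Gamma_n=\alpha\,E_*\psi(\xi^T\theta)+o_P(1).\tag{25}$$

*Step 3: from the slope equation to calibration.* Write $\theta=ce$, where $\|e\|=1$ and $0\le c\le B$. Define the concave function

$$J(a)=E_*\ell(a\,\xi^Te).$$

The variable $|\xi^Te|$ is the absolute value of a standard normal variable. Hence $J''\le-c_0$ on $[-B-1,B+1]$, for some $c_0>0$ depending only on $B$.

Put $\zeta=|cJ'(c)|^{1/2}$. By (25), $\zeta\le C|\Gamma_n|^{1/2}+o_P(1)$. We choose $\tilde\theta_n$ as follows.

- If $c\le\zeta$ or $\zeta\ge c_0$, set $\tilde\theta_n=0$.
- Otherwise $|J'(c)|\le\zeta<c_0$, so $J$ has a global maximizer $\tilde c$ within $\zeta/c_0$ of $c$. Set $\tilde\theta_n=\tilde ce$.

In both cases $\|\theta-\tilde\theta_n\|\le C\zeta$. This proves the first inequality in (6).

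Suppose $\tilde\theta_n\ne0$. Put $\eta=x^Te$ and $r_e(\eta)=P(y=1\mid\eta)$. The function $a\mapsto E_*\mathrm{kl}(r_e(\eta),\Phi(a\eta))$ differs from $-J$ by a constant, so $\tilde c$ minimizes it. For every $\beta$, Gaussian conditioning gives

$$E_*[\Phi(x^T\beta)\mid\eta]=\Phi(a_\beta\eta),\qquad a_\beta=\frac{e^T\beta}{\sqrt{1+\|\beta\|^2-(e^T\beta)^2}}.$$

By the minimizing property and the joint convexity of kl,

$$\mathrm{Cal}(\tilde q_n)\le E_*\mathrm{kl}\big(r_e(\eta),\Phi(a_\beta\eta)\big)\le E_*\mathrm{kl}\big(r(x),\Phi(x^T\beta)\big).$$

If $\tilde\theta_n=0$, the same bound follows from convexity and $E_*\Phi(x^T\beta)=1/2$. Taking the infimum over $\beta$ completes (6).

For the converse, put $\eta=x^T\theta$. Asymptotic calibration and (25) imply

$$E_*\big[(1\{y=1\}-\Phi(\eta))\,\varphi(\Phi(\eta))\big]\to0$$

in probability for each Lipschitz $\varphi$. Moreover,

$$E_*\psi(\xi^T\theta)=E_*\Big[\big(1\{y=1\}-\Phi(\eta)\big)\frac{\eta\,\Phi'(\eta)}{\Phi(\eta)\Phi(-\eta)}\Big].$$

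The weight is $O(1+\eta^2)$, and on compact intervals it is a Lipschitz function of $\Phi(\eta)$. Since $\eta$ is centered normal with variance at most $B^2$, truncation shows that $\Gamma_n\to0$. The remaining assertions of (i) follow from Theorem 2.

*Step 4: the logit link.* For two independent posterior draws, Lemma 3 and (24) give

$$F_{v_\gamma}(x^T\bar\beta_\gamma)-F_{v_{\gamma'}}(x^T\bar\beta_{\gamma'})\to0.\tag{26}$$

Consider first the case of exact equality for almost every $x$. Then either both mean vectors vanish, or they are positively proportional and $F_v(a)=F_{v'}(ca)$ for all $a$. In the second case, the limit $e^aF_v(-a)\to e^{v/2}$ as $a\to\infty$ forces $c=1$ and $v=v'$. In both cases the two functions $H_v(x^T\bar\beta)$ coincide.

The $L^1$ distances between these functions depend continuously on the two variances and on the Gram matrix of the two means. These parameters lie in a compact set. Hence (26) also holds with $H$ in place of $F$.

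Take $(\bar\beta_n,v_n)=(\bar\beta_\gamma,v_\gamma)$ for one posterior draw $\gamma$. By Lemma 3, (24) and the preceding paragraph,

$$f_n(\xi)=F_{v_n}(\xi^T\bar\beta_n)+o_P(1),\qquad\mu_n[uF'(u)]=H_{v_n}(\xi^T\bar\beta_n)+o_P(1).$$

Divide and average over the new subject. Uniform integrability follows from (9) and (11). This gives the formula in (ii).

Finally, $uF'(u)$ is odd and is positive for $u>0$. Its Gaussian average $H_v(a)$ therefore has the sign of $a$. ∎

### S6 Proof of Theorem 4

Conditions (A1) and (A2) follow directly from (7). Take $\Sigma=I$ as before, and let $\mathcal S_n$ contain all components.

Markov's inequality and the half-Cauchy tail show that each ball $\{\|\beta\|\le\varepsilon\}$ has prior mass $e^{-o(n)}$. For $\varepsilon\le1$, we have $E\ell(u)\ge-\log2-C\varepsilon$ on this ball. Arguing as for (23) and letting $\varepsilon\downarrow0$ gives

$$\mathcal Z\ge2^{-n}e^{-o_P(n)}.\tag{27}$$

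It remains to bound the likelihood integral outside a fixed ball.

*Case (a).* After a rotation, $\xi_i=(V_i,Z_i)$, where $Z_i\sim N(0,I_{p-1})$ is independent of $V_i$. For a unit vector $a=(a_1,a_2)$ with $a_2\ge0$, put $W_a=(a_1V+a_2Z)_-$.

We have $\|W_a\|_{L^2}>a_2\sqrt\kappa$ for every such $a$. For $a_2>0$ this follows from $\kappa<\kappa_*(\rho)$. For $a_2=0$ it holds because $V$ takes both signs. By compactness there are $R,c>0$ such that, for all $a$,

$$E[W_a(W_a\wedge R)]-a_2\sqrt\kappa\,\|W_a\wedge R\|_{L^2}\ge2cR.\tag{28}$$

We use Gordon's comparison in the form given in [27]. Let $\mathbf Z,\mathbf g,\mathbf h$ have independent standard normal entries, and let $\Psi$ be continuous. For optimization over compact sets,

$$P\Big(\min_b\max_w\{w^T\mathbf Zb+\Psi(b,w)\}<d\Big)\le2P\Big(\min_b\max_w\{\|b\|\mathbf g^Tw+\|w\|\mathbf h^Tb+\Psi(b,w)\}\le d\Big).$$

Write $\beta=(a_1,b)$ with $a_1=\pm\sqrt{1-\|b\|^2}$. For each sign, apply the comparison conditionally on the $V_i$ to

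$$\sum_i(\xi_i^T\beta)_-=\max_{w\in[0,1]^n}\Big(-\sum_iw_i\xi_i^T\beta\Big).$$

In the auxiliary problem put $a_2=\|b\|$, bound $\mathbf h^Tb\ge-a_2\|\mathbf h\|$, and choose

$$w_i=\frac{(a_1V_i-a_2\mathbf g_i)_-\wedge R}{R}.$$

By the uniform law of large numbers and (28), the auxiliary value exceeds $cn$ with probability tending to one. Hence $\min_{\|\beta\|=1}\sum_i(\xi_i^T\beta)_-\ge cn$ with probability tending to one.

By (8), the likelihood is then at most $e^{-cnB/2}$ whenever $\|\beta\|>B$. For $B>2\log2/c$, comparison with (27) proves (A3).

*Case (b).* Let $a=E[X(2F(X)-1)]>0$, and define

$$\mathcal A=\Big\{\Big\|n^{-1}\sum_i\xi_i\Big\|^2\le\kappa+a^2/8\Big\}.$$

Suppose the labels follow the working model with $\|\beta\|\ge1$. The squared norm then has the law of $\bar V^2+\chi^2_{p-1}/n$. Here $\bar V$ is an average of independent, uniformly sub-Gaussian variables with mean at least $a$.

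On $\mathcal A$, either $\bar V<a/2$ or $\chi^2_{p-1}/n\le\kappa-a^2/8$. Therefore, for some $c=c(\kappa)>0$ and all large $n$,

$$\sup_{\|\beta\|\ge1}P_\beta(\mathcal A)\le e^{-cn}.$$

Let $\mathcal A'$ be the event that the likelihood ratio of the true labels against fair coin labels is at most $e^{cn/2}$. Both $EV$ and $E\log(2F_*(\rho V))$ tend to zero with $\rho$. For sufficiently small $\rho_0(\kappa)$, the law of large numbers gives $P(\mathcal A\cap\mathcal A')\to1$ whenever $\rho\le\rho_0(\kappa)$.

A change of measure to fair coin labels gives

$$E\Big[1_{\mathcal A\cap\mathcal A'}\,2^n\int_{\|\beta\|>1}e^L\,d\Pi\Big]\le e^{cn/2}\sup_{\|\beta\|\ge1}P_\beta(\mathcal A)\le e^{-cn/2}.$$

Markov's inequality and (27) prove (A3) with $B=1$.

In both cases, the conclusions follow from Theorems 2 and 3. ∎
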